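# Bernoulli Random Forests beyond Independence: Uniform Laws for Label-Dependent Trees and Sharp Conditions for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests are often trained on serially dependent records, while most of their theory assumes independent data. Wang et al. [2016] proved that Bernoulli random forests (BRF) are consistent for independent data, assuming a positive density and a continuity condition on the splitting points. In this paper we remove all three assumptions and determine the leaf size $k_n$ that is then needed. BRF is strongly consistent for every β-mixing process if and only if $k_n\to\infty$ and $k_n/n\to0$. It is strongly consistent for every α-mixing process if and only if, in addition, $k_n$ grows at least like a power of $n$. When the attributes have a density, the original conditions on $k_n$ already give consistency if $\sum_t\alpha(t)/t<\infty$. The main tool is a law of large numbers that holds simultaneously for all trees of a given size, and therefore for trees chosen greedily from the labels.

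## 1 Introduction

Random forests [Breiman, 2001] classify by a vote among randomized decision trees. Their splits maximize an impurity decrease computed from the labels. This makes it hard to establish *consistency*, that is, convergence of the error to the Bayes risk, and much of the theory concerns simplified variants [Biau et al., 2008; Denil et al., 2014].

BRF [Wang et al., 2016] keeps the greedy splits, but two Bernoulli trials occasionally replace the attribute and the splitting point by random ones. Its consistency theorem assumes independent data, an almost everywhere positive density, a continuity condition on the distribution of the splitting points, and $k_n\to\infty$, $k_n/n\to0$. Chen et al. [2022] give almost sure convergence for forests of this family, under the same assumptions and $k_n/\log n\to\infty$. Bladt and Lemvig [2026] prove strong consistency of honest regression forests, again for independent data.

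For dependent data, the results we know assume a particular model or a mixing rate [Davis and Nielsen, 2020; Goehry, 2020; Saha et al., 2020]. Likewise, the a priori tuning of support vector machines in [Steinwart et al., 2009] uses a mixing rate. Some restriction is unavoidable, since no classifier is consistent for all ergodic processes [Nobel, 1999].

The difficulty specific to forests is that the partition is selected from the data. Holding out estimation points no longer helps, because they depend on the structure points. Estimates for a fixed partition do not apply. Neither do uniform laws for a fixed class of sets [Nobel and Dembo, 1993; Adams and Nobel, 2010], because the trees may have almost $n$ leaves. Slow α-mixing also gives no exponential inequality to support a union bound over trees.

We overcome this by cutting every tree into small *patches* taken from a fixed dictionary. Inside a patch a union bound is affordable. The choice of patches is controlled separately at each point of the space, where only polylogarithmically many compete.

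The paper makes three contributions. (1) We prove uniform laws of large numbers over all trees with a growing number of leaves, under β-mixing and under α-mixing. (2) We obtain necessary and sufficient conditions for strong consistency of BRF on both classes, with no assumption on the marginal law, the splitting points or the mixing rate. (3) For a given α-mixing rate we locate the critical order of $\log k_n$.

## 2 Bernoulli Random Forests

Let $W_t=(\boldsymbol X_t,Y_t)$, $t\in\mathbb Z$, be a stationary process in $[0,1]^D\times\{1,\dots,C\}$, with $C\ge2$. Write $P$ for the law of $W_t$ and $\mu$ for the law of $\boldsymbol X_t$. The data set is $\mathcal D_n=(W_1,\dots,W_n)$.

### 2.1 Data point partitioning

Fix $Ratio\in(0,1)$. Each tree draws $N=\lceil(1-Ratio)n\rceil$ **estimation points** uniformly without replacement. The other points are its **structure points**.

### 2.2 Tree construction

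A split $(j,v)$ divides a cell according to whether $x_j\le v$. It is *admissible* if both children keep at least $k=k_n$ estimation points. A node is a leaf exactly when it has no admissible split. Section 4 treats another reading of the stopping condition.

At each node, a Bernoulli trial with parameter $p_1>0$ selects one random candidate attribute instead of $\sqrt D$. A second trial, with parameter $p_2>0$, selects a random splitting point instead of the Gini-optimal one. We use only the following consequence.

> With probability $q=p_1p_2$, independently of the data and of earlier draws, the node proposes a uniform attribute and a uniform point on the corresponding side of its cell. The proposal is used if it is admissible.

In every other case the split may be any admissible one, chosen measurably from the data and the draws made so far.

### 2.3 Prediction

A tree $g$ predicts a most frequent label among the estimation points in the leaf. The forest $\bar g$ predicts a most frequent vote among $M$ trees, where $M\ge1$ may depend on $n$ arbitrarily.

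## 3 Consistency

We first reduce consistency to a uniform law of large numbers. We then state the theorems and prove the uniform laws and the counterexample behind them. The variable $Z$ denotes the randomization of the algorithm.

### 3.1 Preliminaries

**Definition 1.** Let $(\boldsymbol X,Y)\sim P$ be independent of $(\mathcal D_n,Z)$. Put $L_n=\mathbb P(\bar g(\boldsymbol X)\ne Y\mid\mathcal D_n)$, and let $L^*$ be the Bayes risk. BRF is *consistent* if $\mathbb EL_n\to L^*$, and *strongly consistent* if $L_n\to L^*$ almost surely.

**Definition 2.** Let $\mathcal F_t=\sigma(W_s:s\le t)$. With $E$ ranging over $\mathcal F_0$ and $E'$ over $\sigma(W_s:s\ge t)$, put
$$\alpha(t)=\sup_{E,E'}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,\qquad \beta(t)=\mathbb E\sup_{E'}|\mathbb P(E'\mid\mathcal F_0)-\mathbb P(E')|.$$
The process is *α-mixing* if $\alpha(t)\to0$, and *β-mixing* if $\beta(t)\to0$. Let $\omega(t)$ be the expected mass of the $P$-singular part of the conditional law of $W_t$ given $\mathcal F_0$. For a sequence $a$, put
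$$\Gamma_n(a)=1+\sum_{0\le j\le\log_2n}a(2^j),\qquad \Gamma_n=\Gamma_n(\alpha).$$

Both mixing conditions imply ergodicity, and $\omega(t)\le\beta(t)$. Under α-mixing, $\Gamma_n=o(\log n)$. The sequence $\Gamma_n$ is bounded exactly when $\sum_t\alpha(t)/t<\infty$.

Let $\mathcal T_m$ be the class of sets $\bigcup_A A\times S_A$, where $A$ runs over the leaves of a tree with at most $m$ leaves and $S_A\subseteq\{1,\dots,C\}$. For a probability measure $\nu$, define
$$\Delta_m(\nu)=\sup_{B\in\mathcal T_m}\big(P(B)-\nu(B)\big).\tag{1}$$
This functional is convex, takes values in $[0,1]$, and is 1-Lipschitz in total variation. It is measurable because rational splitting points suffice. We write $\nu_n$ for the empirical measure of $\mathcal D_n$, and identify $R\subseteq[0,1]^D$ with $R\times\{1,\dots,C\}$.

**Lemma 1.** *For a single tree $g$, we have $L_n-L^*\le C\,(\mathbb P(g(\boldsymbol X)\ne Y\mid\mathcal D_n)-L^*)$.*

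*Proof.* The winning class receives at least $M/C$ votes. At each $\boldsymbol x$, its excess conditional error is therefore at most $C$ times the average over the trees. Now integrate. □

**Lemma 2.** *Let $V$ be the mean squared distance from an estimation point to the centroid of the estimation points in its leaf. For every data set with $N\ge2k$,*
$$\mathbb E_ZV^2\le \frac{2D^3}{q\lfloor\log_2(N/k)\rfloor}.$$

*Proof.* Consider a cell with $N_A$ estimation points. Among these points, let $s_j^2$ be the variance of $x_j$, and let $c_j(v)$ be the covariance of $x_j$ and $\mathbb I\{x_j>v\}$. Then $\int_0^1c_j(v)\,dv=s_j^2$.

If a fraction $F$ of the points satisfies $x_j\le v$, then $0\le c_j(v)\le F(1-F)$. Hence $c_j(v)\le k/N_A$ for an inadmissible split. An admissible split lowers the mean squared deviation in the cell by at least $c_j(v)^2/(F(1-F))\ge4c_j(v)^2$.

No split raises this deviation, and the random splitting point has density at least 1 on the admissible values. The expected decrease is thus at least
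$$\frac qD\sum_j\int_0^14\Big(c_j(v)^2-\frac{k^2}{N_A^2}\Big)dv\ \ge\ \frac{4q}{D^2}\Big(\sum_js_j^2\Big)^2-\frac{4qk^2}{N_A^2}.$$
This also holds for a leaf, where the integrand is nowhere positive.

Let $V_h\ge V$ be the value of $V$ for the tree cut at depth $h$. That tree has at most $2^h$ cells, each with $N_A\ge k$. Weighting the cells by $N_A/N$ and using Jensen's inequality,
$$\mathbb E_Z(V_h-V_{h+1})\ge\frac{4q}{D^2}\mathbb E_ZV^2-\frac{4q2^hk}N.$$
Sum over $h<\lfloor\log_2(N/k)\rfloor$ and use $V_0\le D/4$. □

Lemma 1 is a quantitative form of the voting lemma of Biau et al. [2008]. Lemma 2 holds for every data set, and it replaces the assumptions on the density and the splitting points.

**Lemma 3.** *For $\varepsilon\in(0,1)$ there is $c_\varepsilon=c(\varepsilon,D,C)$ with the following property. For every probability measure $Q$ and every $m$, there is a family $\mathcal B$ of at most $e^{c_\varepsilon m}$ sets such that each $B\in\mathcal T_m$ contains some $B'\in\mathcal B$ with $Q(B\setminus B')\le\varepsilon$.*

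*Proof.* Put $w=\varepsilon/(2m)$. For $y>0$ let $\langle y\rangle$ be the largest integer $t$ with $tw<y$, and let $\langle0\rangle=0$. Given a tree, we assign to each node an inner cell $A'$ and an integer $t$ with $tw\le Q(A')\le(t+1)w$. The root receives the whole cube and $\langle1\rangle$.

Suppose a node has inner cell $A'$, and one of its children is defined by the half-space $E$. Give that child the integer $t=\langle Q(A'\cap E)\rangle$. If $t=0$, its inner cell is empty. Otherwise its inner cell is $A'\cap E'$, where $E'$ is the smallest closed half-space of the same orientation with $Q(A'\cap E')\ge tw$. Then $E'\subseteq E$, and the mass lost is at most $w$. Replacing all leaves by their inner cells therefore loses at most $2mw=\varepsilon$.

The inner cells are determined by the shape of the tree, the attributes and the integers. The integers of two siblings sum to at most that of their parent. They are thus determined by the differences at internal nodes and the values at leaves, which are fewer than $2m$ nonnegative integers with sum at most $2m/\varepsilon$. Counting the label sets as well gives $|\mathcal B|\le4^mD^m2^{2m/\varepsilon+2m}2^{Cm}$. □

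**Lemma 4.** *Suppose the process is ergodic, $k_n\to\infty$ and $k_n/n\to0$. With $m=\lceil n/k_n\rceil$, almost surely*
$$L_n-L^*\le C\,\Delta_m(\nu_n)+o(1).$$

*Proof.* Fix $\varepsilon$. Lipschitz functions are dense in $L^1(\mu)$, so there is a Lipschitz map $f$ from the cube to the probability simplex with $\mathbb E[1-f_Y(\boldsymbol X)]\le L^*+\varepsilon$.

Let $\nu^E$ be the empirical measure of the estimation points. Under $\nu^E$, the majority label of a leaf does at least as well as a label drawn from $f$ at the centroid. The error set of $g$ belongs to $\mathcal T_m$, so
$$P(g(\boldsymbol x)\ne y)\le\Delta_m(\nu^E)+\int(1-f_y(\boldsymbol x))\,d\nu^E+\mathrm{Lip}(f)\sqrt V.$$

Now average over $Z$. The last term tends to zero by Lemma 2. Since $\mathbb E_Z\nu^E=\nu_n$, the middle term has limit at most $L^*+\varepsilon$ by the ergodic theorem. Finally, Lemma 3 with $Q=\nu_n$ and Hoeffding's [1963] bound for sampling without replacement give
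$$\mathbb E_Z\Delta_m(\nu^E)\le\Delta_m(\nu_n)+\varepsilon+\sqrt{c_\varepsilon m/(2N)}.$$
Apply Lemma 1 and let $\varepsilon\to0$. □

Lemma 4 follows the approach of Lugosi and Nobel [1996] to data-dependent partitions. It leaves $\Delta_m(\nu_n)$ as the only quantity to be controlled. For this we use a covariance inequality of Dehling and Philipp [1982], recalled with a short proof.

**Lemma 5.** *Let $u,u'$ be random vectors of Euclidean norm at most 1 whose σ-fields have α-coefficient at most $a$. Then $\mathbb E\langle u,u'\rangle\le\langle\mathbb Eu,\mathbb Eu'\rangle+8a$.*

*Proof.* By approximation, let $u$ and $u'$ be constant on the sets of finite partitions $(E_i)$ and $(E'_j)$. For all signs $s_i,s'_j$, we have $|\sum s_is'_j\,\mathrm{Cov}(\mathbb I_{E_i},\mathbb I_{E'_j})|\le4a$. By Grothendieck's inequality, replacing $s_is'_j$ with inner products of vectors in the unit ball costs a factor below 2 [Krivine, 1979]. □

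### 3.2 Consistency theorems

In both theorems $D$, $C$, $p_1$, $p_2$ and $Ratio$ are fixed and arbitrary.

**Theorem 1.**

*(a) If $k_n\to\infty$ and $k_n/n\to0$, then BRF is strongly consistent for every β-mixing process. More generally, it is strongly consistent for every ergodic process with $\inf_t\omega(t)=0$.*

*(b) If $\liminf\log k_n/\log n>0$ and $k_n/n\to0$, then BRF is strongly consistent for every α-mixing process.*

*In each part, the conditions on $k_n$ are necessary even for consistency over the class in question.*

We say that $\boldsymbol X$ *has a density* if $\mu$ is absolutely continuous with respect to Lebesgue measure on $\mathbb R^D$, or on an affine subspace of positive dimension.

**Theorem 2.** *Let $k_n\to\infty$ and $k_n/n\to0$.*

*(a) Suppose the process is α-mixing and $\log k_n/\Gamma_n\to\infty$. If $\boldsymbol X$ has a density, or if $\log k_n/\log\log n\to\infty$, then BRF is consistent. In particular, it is consistent whenever $\boldsymbol X$ has a density and $\sum_t\alpha(t)/t<\infty$.*

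*(b) Let $a(t)\downarrow0$ with $t^{-1/6}\le a(t)\le1$, and suppose $\liminf\log k_n/\Gamma_n(a)=0$. Then there is a process with $\alpha(t)\le a(t)$ for all $t\ge1$, and with $\boldsymbol X$ uniform on the diagonal of the cube, for which $\limsup\mathbb EL_n\ge L^*+1/12$.*

The proof rests on three uniform laws (Lemmas 6, 10 and 11) and on a counterexample (Lemmas 12 and 13), all established afterwards.

*Proof of Theorems 1 and 2.* By Lemma 4, sufficiency in Theorem 1(a) follows from Lemma 6, Theorem 2(a) follows from Lemma 10, and sufficiency in Theorem 1(b) follows from Lemma 11. Theorem 2(b) is Lemma 13. It remains to prove necessity in Theorem 1.

Suppose $\min(k_n,N)\ge cn$ along a subsequence, with $c>0$. Take independent data with $\boldsymbol X$ uniform. Let $Y=1$ if the first attribute is at most $c/4$, and $Y=2$ otherwise. With probability tending to one, fewer than $cn/2$ points have label 1, and then every leaf predicts 2. The error tends to $c/4$ along the subsequence, while $L^*=0$.

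Suppose $k_n$ is bounded along a subsequence. Take independent data with $\boldsymbol X$ uniform on the diagonal, and $Y\in\{1,2\}$ independent of $\boldsymbol X$ with $\mathbb P(Y=1)=1/3$. For a large fixed $r$, the $r$ nearest points on each side of $\boldsymbol X$ all have label 1 with probability tending to $3^{-2r}$. By Lemma 12, BRF is inconsistent.

Finally, suppose $k_n\to\infty$ and $k_n/n\to0$, but $\varepsilon_j=\log k_{n_j}/\log n_j\to0$ along a subsequence, where we may assume $\varepsilon_j\le1$. Put
$$a(t)=\max\big(t^{-1/6},\ \sup\{\sqrt{\varepsilon_j}:n_j\ge t\}\big).$$
Then $\Gamma_{n_j}(a)\ge\sqrt{\varepsilon_j}\log_2n_j$, so Theorem 2(b) applies. □

### 3.3 Uniform laws over trees

The first law uses a martingale decomposition, as in Györfi's [1981] work on density estimation from ergodic samples.

**Lemma 6.** *If the process is ergodic, $\inf_t\omega(t)=0$ and $m=o(n)$, then $\Delta_m(\nu_n)\to0$ almost surely.*

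*Proof.* Fix $\varepsilon$ and a lag $d$. Let $f_t$ be a jointly measurable, stationary version of the $P$-density of the absolutely continuous part of the law of $W_t$ given $\mathcal F_{t-d}$. Put $\bar f_n=n^{-1}\sum_{t=1}^nf_t$.

For a fixed set $B'$, the sum $\sum_{t=1}^n(\mathbb I\{W_t\in B'\}-\mathbb P(W_t\in B'\mid\mathcal F_{t-d}))$ splits into $d$ martingales. By Azuma's inequality, it falls below $-\varepsilon n$ with probability at most $de^{-\varepsilon^2n/(2d^2)}$.

Lemma 3 with $Q=P$ supplies only $e^{o(n)}$ sets. By the Borel–Cantelli lemma, almost surely for all large $n$,
$$\Delta_m(\nu_n)\le2\varepsilon+\int(1-\bar f_n)_+\,dP.$$
We have $\mathbb Ef_t\le1$ $P$-almost everywhere, and $\int\mathbb Ef_t\,dP=1-\omega(d)$. The ergodic theorem, Fubini's theorem and dominated convergence show that the integral tends to $\omega(d)$ almost surely. Both $\varepsilon$ and $\omega(d)$ can be made arbitrarily small. □

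Under α-mixing we need three auxiliary results. Two of them work by repeatedly doubling a block, a device familiar from variance bounds for mixing sequences [Ibragimov, 1975].

**Lemma 7.** *For disjoint sets $R_1,\dots,R_r$ and $\ell\ge16r$, with an absolute constant $c$,*
$$\sum_i\mathbb E\big(\nu_\ell(R_i)-\mu(R_i)\big)_+\le c\sqrt{\Gamma_\ell/\log(\ell/r)}.$$

*Proof.* Put $b=\lceil\log_2r\rceil$ and $J=\lfloor\frac12\log_2(\ell/r)\rfloor$. Add the complement of the sets to obtain a partition. Using independent randomization, divide each part $R$ into $\lceil2^b\mu(R)\rceil$ equally likely letters. There are at most $2^{b+2}$ letters, each of probability at most $2^{-b}$. The letter sequence has mixing coefficients at most $\alpha$.

Let $\pi_j$ and $\pi'_j$ be the empirical laws of the first $2^j$ letters and of the next $2^j$. Put $v_j=1-\|\mathbb E\sqrt{\pi_j}\|^2$, the total variance of the unit vector $\sqrt{\pi_j}$.

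Deleting the last $2^{\lfloor j/2\rfloor}$ terms from $\pi_j$ moves $\sqrt{\pi_j}$ by at most $2^{-j/4}$. Lemma 5 therefore gives
$$\mathbb E\langle\sqrt{\pi_j},\sqrt{\pi'_j}\rangle\le1-v_j+\gamma_j,\qquad\gamma_j=8\alpha(2^{\lfloor j/2\rfloor})+2^{-j/4}.$$

Let $H$ denote entropy in bits. Applying $H(p,1-p)\le2\sqrt{p(1-p)}$ [Lin, 1991] to each letter yields
$$H(\pi_{j+1})-\tfrac12H(\pi_j)-\tfrac12H(\pi'_j)\ge1-\langle\sqrt{\pi_j},\sqrt{\pi'_j}\rangle.$$
Take expectations and sum. Since $0\le H\le b+2$, we obtain $\sum_{j<b+J}v_j\le b+2+16\Gamma_\ell$.

A given letter appears among the first $2^j$ with probability at most $2^{j-b}$. By Cauchy–Schwarz, $v_j\ge1-2^{j-b}$, so the terms with $j<b$ contribute at least $b-1$. Hence $v_j\le19\Gamma_\ell/J$ for some $j$ with $b\le j<b+J$.

For this $j$, comparison with an independent copy shows that the expected total variation distance from $\pi_j$ to its mean is at most $\sqrt{2v_j}$. Cut $\{1,\dots,\ell\}$ into blocks of length $2^j\le\sqrt{\ell r}$ and a remainder. The sum in the lemma is then at most $\sqrt{2v_j}+\sqrt{r/\ell}$. □

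**Lemma 8.** *Consider a stationary sequence of $2^J$ vectors in $\{0,1\}^S$, with $J\ge1$. Suppose every entry has mean at most $a$, and the α-coefficient across every cut of the sequence is at most $a$. Let $F_s$ be the average of coordinate $s$. If $\varepsilon\in(0,1)$ and $\eta=9a/\varepsilon<1$, then*
$$\mathbb E\max_sF_s\le2\varepsilon+3\sqrt\eta+\frac2{\varepsilon J}\Big(2+\frac{\ln S}{\ln(1/\eta)}\Big).$$

*Proof.* Put $\lambda=\ln(S/\eta^2)/\varepsilon$ and $z=Se^{\lambda\varepsilon}/\eta^2=e^{2\lambda\varepsilon}$. Let $F_{s,j}$ be the average over the first $2^j$ vectors, and define
$$G_j=\sum_se^{\lambda F_{s,j}},\qquad\tilde G_j=\max(G_j,z),\qquad v_s=\frac{e^{\lambda F_{s,j}/2}}{\sqrt{\tilde G_j}},\qquad u_s=v_s\,\mathbb I\{F_{s,j}>\varepsilon\}.$$
Primes will refer to the next $2^j$ vectors.

We have $\|v\|\le1$ and $\|v-u\|\le\eta$. Since $\mathbb P(F_{s,j}>\varepsilon)\le a/\varepsilon$, Cauchy–Schwarz gives $\|\mathbb Eu\|^2\le a/\varepsilon$. By Lemma 5, $\mathbb E\langle v,v'\rangle\le3\eta$. Thus $\langle v,v'\rangle\le\sqrt\eta$ outside an event of probability at most $3\sqrt\eta$.

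Now $G_{j+1}=(\tilde G_j\tilde G'_j)^{1/2}\langle v,v'\rangle$. So $\ln\tilde G_{j+1}$ never exceeds the mean of $\ln\tilde G_j$ and $\ln\tilde G'_j$. It is smaller by at least $\frac12\ln(1/\eta)$ when $G_{j+1}>z$ and $\langle v,v'\rangle\le\sqrt\eta$. Therefore
$$\mathbb E\ln\tilde G_j-\mathbb E\ln\tilde G_{j+1}\ge\tfrac12\ln(1/\eta)\,\big(\mathbb P(G_{j+1}>z)-3\sqrt\eta\big).$$

Since $0\le\ln(\tilde G_j/z)\le\lambda$, some $j\le J$ satisfies $\mathbb P(G_j>z)\le3\sqrt\eta+2\lambda/(J\ln(1/\eta))$. On the event $G_j\le z$ we have $\max_sF_{s,j}\le2\varepsilon$. Finally, $\mathbb E\max_sF_s\le\mathbb E\max_sF_{s,j}$ by convexity. □

The next lemma builds the dictionary of patches. Dyadic approximation of cells is classical, and was used for forests by Wager and Walther [2015].

**Lemma 9.** *Fix $\mu$ and $\varepsilon$. For large $n$ there is a finite family $\mathcal R$ of sets, with each point in at most $S=(\log n)^{O(1)}$ of them, such that the following holds. For $1\le K\le m\le n$ and every tree with at most $m$ leaves, there are at most $6D\rho m/K$ disjoint members of $\mathcal R$ that cover $\mu$-mass at least $1-\varepsilon$ and each meet at most $2K$ leaves. Here $\rho=(\log n)^{O(1)}$ in general, and $\rho=O(1)$ if $\boldsymbol X$ has a density.*

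*Proof.* We first partition the cube into at most $6Dm/K$ boxes, each meeting at most $2K$ leaves.

Call a node heavy if it has more than $K$ leaves below it. If the root is not heavy, the cube itself will do. There are at most $m/K$ minimal heavy nodes. Cutting below every node with two heavy children therefore divides the heavy nodes into at most $2m/K$ descending paths.

Along each path, order the attached non-heavy subtrees from top to bottom. Form consecutive groups with at most $2K$ leaves, each group except the last having at least $K$. There are at most $3m/K$ groups in all. The region of a group is a cell, possibly with one descendant cell removed, so it is a disjoint union of at most $2D$ boxes.

It remains to fill each box with at most $\rho$ disjoint members of a fixed family, losing total mass at most $\varepsilon$.

*General $\mu$.* Cut each axis at the marginal quantiles of orders $i/n^2$, making each cutting point a piece of its own. The other pieces have marginal mass at most $n^{-2}$. Number the pieces in order, and let $\mathcal R$ consist of the products of dyadic runs of pieces.

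Apart from parts of two non-singleton pieces, an interval is a disjoint union of $O(\log n)$ dyadic runs. Each piece lies in $O(\log n)$ such runs. The total loss is $O(1/n)$.

*$\mu$ with a density on an affine subspace $E$.* Work inside $E$, ignoring attributes that are constant on it, and fix a small $\theta>0$. Let $\mathcal R$ consist of the intersections of $E$ with dyadic boxes whose sides are at least $\theta n^{-2}/2$.

For a box $A$, let $I_j$ be the projection of the convex set $A\cap E$ on axis $j$. Discard $A$ if some $|I_j|<n^{-2}$. This loses total volume $O(1/n)$. Otherwise use the products of the dyadic intervals inside $I_j$ with length in $(\theta|I_j|/2,\theta|I_j|]$. There are at most $\rho=(2/\theta)^D$ such products.

They miss only $2D$ end slabs of relative width at most $\theta$. Each slab holds at most a fraction $1-(1-\theta)^D$ of the volume of $A\cap E$, as one sees by contracting this set by the factor $1-\theta$ towards its opposite extreme. By absolute continuity, the lost $\mu$-mass is at most $\varepsilon$ for small $\theta$ and large $n$. □

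We can now prove the central uniform law.

**Lemma 10.** *Let the process be α-mixing, put $\kappa=n/m$, and suppose $\log\kappa/\Gamma_n\to\infty$. If $\boldsymbol X$ has a density or $\log\kappa/\log\log n\to\infty$, then $\mathbb E\Delta_m(\nu_n)\to0$.*

*Proof.* Since $\Gamma_n=o(\log n)$, we may enlarge $m$ so that $\kappa\le\sqrt n$. Fix $\varepsilon\in(0,1)$ and put $a=\max(\alpha(\lfloor\sqrt n\rfloor),1/\ln n)$, which tends to zero. Define
$$K=\Big\lfloor\frac{\ln(1/a)}{4c_\varepsilon}\Big\rfloor,\qquad T=\Big\lceil\frac{\ln(1/a)}{\varepsilon^2}\Big\rceil,\qquad J=\Big\lfloor\frac{\log_2\kappa}3\Big\rfloor,\qquad\ell=\Big\lfloor\frac n{2T2^J}\Big\rfloor.$$
Take $\mathcal R,S,\rho$ from Lemma 9, and put $r=\lceil6D\rho m/K\rceil$. The ratio $T/K$ is bounded, and $\rho=\kappa^{o(1)}$ under either hypothesis. So for large $n$ we have $\ell\ge\sqrt n$ and $\ell/r\ge\sqrt\kappa$.

Cut the time axis into $2T2^J$ intervals of length $\ell$ and a remainder of length $o(n)$. By convexity and stationarity, it suffices to treat the empirical measure $\bar\nu$ of the odd intervals. Group these intervals into $2^J$ *blocks* of $T$ consecutive ones.

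*Step 1: one patch and one block.* For $R\in\mathcal R$ with $\mu(R)>0$, define
$$\Psi_R(\nu)=\sup_{B\in\mathcal T_{2K}}\frac{P(B\cap R)-\nu(B\cap R)}{\mu(R)},\qquad e_R=\mathbb E\Big(\frac{\nu_\ell(R)}{\mu(R)}-1\Big)_+.$$
The functional $\Psi_R$ is convex and at most 1. Call $R$ *bad* in a block with empirical measure $\nu$ if $\Psi_R(\nu)>e_R+3\varepsilon$. We claim that this has probability at most $a^{1/3}$ for large $n$, uniformly in $R$.

Let $\nu^1,\dots,\nu^T$ be the empirical measures of the intervals in the block. Given the data, draw independent points $\zeta_1,\dots,\zeta_T$ with
$$\mathbb P(\zeta_i\in B\mid\mathcal D_n)=\frac{\nu^i(B\cap R)}{\max(\nu^i(R),\mu(R))},$$
putting the remaining mass on a dummy value. Then
$$\mathbb P(\zeta_i\in B\mid\mathcal D_n)\le\frac{\nu^i(B\cap R)}{\mu(R)},\qquad\mathbb P(\zeta_i\in B)\ge P(B\mid R)-e_R.\tag{2}$$

Apply Lemma 3 to $P(\cdot\mid R)$ and $\mathcal T_{2K}$. It gives a family with $|\mathcal B|\le a^{-1/2}$. Put
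$$U=\max_{B'\in\mathcal B}\Big(\mathbb P(\zeta_1\in B')-\frac1T\sum_i\mathbb I\{\zeta_i\in B'\}\Big).$$
By (2),
$$\Psi_R(\nu)\le\varepsilon+e_R+\mathbb E[U\mid\mathcal D_n]\le2\varepsilon+e_R+\mathbb P(U>\varepsilon\mid\mathcal D_n).$$

The intervals are separated by gaps of length $\ell$. For a fixed $B'$, the conditional mean of each indicator given the previous ones is therefore within $2a$ of its mean in $L^1$. So the joint law of the $T$ indicators is within $2Ta$ of the product law in total variation. Hoeffding's inequality gives
$$\mathbb P(U>\varepsilon)\le a^{-1/2}\big(e^{-2\varepsilon^2T}+2Ta\big)\le\varepsilon a^{1/3}$$
for large $n$. Markov's inequality proves the claim.

*Step 2: all trees at once.* Let $F_R$ be the fraction of blocks in which $R$ is bad, with $F_R=0$ if $\mu(R)=0$. Convexity gives $\Psi_R(\bar\nu)\le e_R+3\varepsilon+F_R$.

Given $B\in\mathcal T_m$, take the disjoint patches supplied by Lemma 9 for its tree. On each patch, $B$ agrees with a member of $\mathcal T_{2K}$, obtained by deleting the leaves that miss the patch. Hence
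$$\Delta_m(\bar\nu)\le4\varepsilon+\max_{\mathcal G}\sum_{R\in\mathcal G}\mu(R)e_R+\int\max_{R\ni\boldsymbol x}F_R\,d\mu(\boldsymbol x).\tag{3}$$
Here $\mathcal G$ ranges over families of at most $r$ disjoint patches of positive mass, and an empty maximum is zero.

The middle term of (3) is deterministic. By Lemma 7 it is $O(\sqrt{\Gamma_n/\log\kappa})$, which tends to zero.

For the last term, apply Lemma 8 at each $\boldsymbol x$, with $a^{1/3}$ in place of $a$. The expectation of the term is at most
$$2\varepsilon+o(1)+O\Big(\frac{\log\log n}{J\ln(1/a)}\Big).$$
If $a\le(\ln n)^{-1/2}$, the last fraction is $O(1/J)$. Otherwise $\Gamma_n\ge\frac12a\log_2n\ge\frac12\sqrt{\ln n}$, and $J\ge\Gamma_n$ for large $n$. In both cases the fraction tends to zero. Thus $\limsup\mathbb E\Delta_m(\nu_n)\le6\varepsilon$. □

**Lemma 11.** *If the process is α-mixing and $m\le n^{1-\delta}$ for some $\delta\in(0,1)$ and all large $n$, then $\Delta_m(\nu_n)\to0$ almost surely.*

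*Proof.* For large $i$, put
$$n_i=2^{(1+\delta/2)^i},\qquad m_i=\lfloor n_i^{1-\delta/2}\rfloor,\qquad\ell_i=\lfloor n_i^{1-\delta/4}\rfloor,\qquad J_i=\lfloor\tfrac\delta{12}\log_2n_i\rfloor.$$
Let $\xi^i_t$ be the value of $\Delta_{m_i}$ at the empirical measure of $W_t,\dots,W_{t+\ell_i-1}$. By Lemma 10, $\mathbb E\xi^i_1\to0$.

Let $G_u$ and $G^-_u$ be the averages of $\xi^i_t$ over $1\le t\le u$ and over $-u<t\le0$. Stationarity gives
$$\mathbb E(G_u-G_u^-)^2=4(\mathbb EG_u^2-\mathbb EG_{2u}^2).$$
By telescoping, this is at most $4/J_i$ for some $u_i=2^j\ell_i$ with $J_i\le j<2J_i$.

Put $F_i^+=G_{u_i}$, and let $F_i^-$ be $G^-_{u_i}$ with its last $2\ell_i$ terms replaced by zero. Then $F_i^+$ depends only on positive times, and $F_i^-$ only on times before $-\ell_i$. Since $J_i$ grows geometrically,
$$\sum_i\mathbb E|F_i^+-F_i^-|\le\sum_i\big(2J_i^{-1/2}+2^{1-J_i}\big)<\infty.$$
Integrating over thresholds shows that, for almost every $\tau>0$,
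$$\eta_I=\sum_{i\ge I}\mathbb P\big(\mathbb I\{F_i^+>\tau\}\ne\mathbb I\{F_i^->\tau\}\big)\to0\qquad(I\to\infty).$$

Fix such a $\tau$, and let $p=\mathbb P(\max_{I\le i\le I'}F_i^+>\tau)$. This event differs from the corresponding event for $F^-$ with probability at most $\eta_I$. Mixing therefore gives $p(1-p)\le\alpha(\ell_I)+2\eta_I$.

As $I'$ increases, $p$ rises from 0 in steps of at most $\sup_{i\ge I}\mathbb E\xi_1^i/\tau$. For large $I$ it can neither enter nor jump over $[1/4,1/2]$. So $p\le2\alpha(\ell_I)+4\eta_I$ for every $I'$. As $\tau$ can be arbitrarily small, $F_I^*=\sup_{i\ge I}F_i^+$ satisfies $\mathbb EF_I^*\to0$.

For $i\ge I$ and $n_i\le n<n_{i+1}$, we have $m\le m_i$ and $\ell_i+u_i=o(n)$. With $\vartheta$ denoting the time shift, convexity gives
$$\Delta_m(\nu_n)\le\frac1n\sum_{t=1}^n\xi_t^i+\frac{\ell_i}n\le\frac1n\sum_{t=0}^{n-1}F_I^*\circ\vartheta^t+\frac{\ell_i+u_i}n.$$
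By the ergodic theorem, the upper limit is almost surely at most $\mathbb EF_I^*$. Let $I\to\infty$. □

### 3.4 Necessity of the leaf size

**Lemma 12.** *Suppose the sample points are distinct and lie on the diagonal. Let $\boldsymbol x$ be another diagonal point whose $r$ nearest sample points on each side all have label 1, where $r\ge4k/(1-Ratio)$. Then $\mathbb P_Z(\bar g(\boldsymbol x)\ne1)=O(1/r)$.*

*Proof.* A node with at least $2k$ estimation points has an admissible split, so every leaf has fewer. Each leaf meets the diagonal in an interval. A tree therefore votes 1 if at least $2k$ of the $r$ points on each side are estimation points.

These two counts have mean at least $(1-Ratio)r$ and variance at most $r$. By Chebyshev's inequality, a tree fails with probability $O(1/r)$. By Markov's inequality, the forest fails with at most twice that probability. □

**Lemma 13.** *A process with the properties in Theorem 2(b) exists.*

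The construction lets points linked by heavy-tailed time gaps share their digits. A similar linking appears in the urn of Hammond and Sheffield [2013].

*Proof.* **Construction.** We use independent levels $i=1,2,\dots$. Level $i$ has a horizon $n=n_i$, chosen below from a subsequence along which $\log k_n/\Gamma_n(a)\to0$.

Put $h(s)=a(s^2)/(16s)$ for $s\le\sqrt n$, and $h(s)=0$ otherwise. A *gap* equals $s\ge1$ with probability $p(s)=h(s)Q(s)$, where $Q(s)=\prod_{u<s}(1-h(u))$. It is infinite with the remaining probability, which we denote by $1/K$. Thus $Q(s)$ is the probability that a gap is at least $s$. From $e^{-2h}\le1-h\le e^{-h}$ and dyadic grouping,
$$1/Q(s)\le2s^{1/8},\qquad\ln K\ge(\Gamma_n(a)-1)/64.\tag{4}$$
Along the subsequence, $K\to\infty$, $k_n=K^{o(1)}$ and $K\sqrt n=o(n)$.

A *cluster* starts at an integer time and advances by independent gaps until a gap is infinite. Its size is geometric with mean $K$. It carries an independent uniform *mark* of $\lceil5\log_2n\rceil$ bits.

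Put $\Lambda=\ln K$. At every time, and for each class $y\in\{1,2\}$, start an independent Poisson$(\Lambda/K)$ number of clusters. Each time is then visited by Poisson$(\Lambda)$ clusters of each class.

Let the labels $Y_t\in\{1,2\}$ be independent, with $\mathbb P(Y_t=1)=1/3$. At time $t$ and on each level, select uniformly one visiting cluster of class $Y_t$ and read its mark. If there is none, use a fresh uniform mark. Concatenate these strings over the levels, inserting a fresh fair bit after each, to form the binary expansion of $U_t$. Put $\boldsymbol X_t=(U_t,\dots,U_t)$.

The process is stationary, and the $U_t$ are almost surely distinct. Each $U_t$ is uniform and independent of $Y_t$. Hence $L^*=1/3$ and $\mathbb EL_n-L^*=\frac13\mathbb P(\bar g(\boldsymbol X)=1)$.

**Mixing for one cluster.** Fix a level, class and mark, and let $\lambda$ be the intensity measure of these clusters. For a finite time set $T$, let $w(T)$ be the product of $p$ over its gaps. Up to a common factor, $\lambda(T)=w(T)/K^2$. The weights $w(T)/K$ sum to 1 over the sets with a given first point, and also over those with a given last point.

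Cut time between $x$ and $x+1$. A left trace $T^-$ ending at $x+1-s$ has total intensity $Q(s)w(T^-)/K$. By symmetry, a right trace $T^+$ starting at $x+t$ has total intensity $Q(t)w(T^+)/K$. The pair has intensity $p(s+t-1)w(T^-)w(T^+)/K^2$. If $s+t-1\ge b$, then
$$p(s+t-1)\le\frac{a(b^2)}{16}\cdot\frac{\sqrt{Q(s)Q(t)}}{s+t-1}.$$

Let $F$ and $G$ be functions of the left and right traces that vanish on empty traces. Apply Cauchy–Schwarz for each $s$ and $t$. Then apply Hilbert's inequality, by which the matrix $(1/(s+t-1))_{s,t\ge1}$ has norm $\pi$ [Hardy et al., 1952]. With norms in $L^2(\lambda)$, this gives
$$\int|FG|\,\mathbb I\{\text{the gap across the cut is at least }b\}\,d\lambda\le\frac\pi{16}a(b^2)\|F\|\|G\|.\tag{5}$$

Now let $F$ depend on the trace in $(-\infty,0]$ and $G$ on the trace in $[d,\infty)$, both vanishing when these traces are empty. We claim that
$$\int|FG|\,d\lambda\le a(d)\|F\|\|G\|.\tag{6}$$
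For $d\le2$, use (5) with $b=1$. For $d\ge3$, put $b=\lceil\sqrt d\rceil$ and consider the cuts $x=b,2b,\dots$ below $d$. There are at least $\sqrt d/3$ of them. Let $F_x$ be $F$ times the indicator that the cluster meets $(x-b,x]$.

Given its trace up to time 0, a cluster has on average at most $1/Q(d)$ points in $[1,d]$. By (4), some cut satisfies $\|F_x\|^2\le6d^{-3/8}\|F\|^2$. If the gap across this cut is shorter than $b$, then $F=F_x$.

Apply (5) to $F$ with this $b$, and to $F_x$ with $b=1$. The resulting constant is at most $\frac\pi{16}(a(d)+\sqrt6\,d^{-3/16})\le a(d)$. This proves (6). By Cauchy–Schwarz, (6) persists when $\lambda$ is summed over all levels, classes and marks.

**Mixing for the process.** For square-integrable functionals of a Poisson process with σ-finite intensity $\lambda$, the Fock space identity [Last and Penrose, 2011] states that
$$\mathrm{Cov}(\Phi,\Phi')=\sum_{j\ge1}\frac1{j!}\langle T_j\Phi,T_j\Phi'\rangle_{L^2(\lambda^j)}.$$
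Here $T_j\Phi$ is the expected $j$-fold difference of $\Phi$ under the addition of points.

Let $\mathcal H^-$ and $\mathcal H^+$ be the spaces of functions $F$ and $G$ in (6). Suppose $\Phi$ depends only on the traces up to time 0, and $\Phi'$ only on the traces from time $d$. Then $T_j\Phi\in(\mathcal H^-)^{\otimes j}$ and $T_j\Phi'\in(\mathcal H^+)^{\otimes j}$. Operator norms multiply under tensor products, so (6) holds for these spaces with constant $a(d)^j\le a(d)$. The correlation of $\Phi$ and $\Phi'$ is therefore at most $a(d)$ in absolute value.

Given the clusters, an event of the past and an event of the future are independent, and their conditional probabilities are functionals of this kind. Hence $\alpha(d)\le a(d)$. The same argument applies to the labels together with the digits of finitely many levels.

**Inconsistency.** Fix the levels below $i$, and let $n=n_i\to\infty$ along the subsequence. Condition on the digits $z$ of the test point that belong to the lower levels. There are finitely many possible $z$. Call a level-$i$ cluster *rich* if it is selected at $\sqrt K$ or more times $t\in[1,n]$ at which $U_t$ has prefix $z$.

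Add to the process one independent class-1 cluster with a uniform starting time in $[1,n]$. With probability tending to one, the following three statements hold.

- It lies inside $[1,n]$ and has at least $K^{3/4}$ points. Indeed, its expected duration is at most $K\sqrt n=o(n)$, and its size is geometric.
- At a fraction of its times bounded away from zero, $Y_t=1$ and the prefix is $z$. Indeed, over any $r$ given times this count has variance at most $r(1+2\sum_{t\le r}a(t))=o(r^2)$.
- At all but a vanishing fraction of its times, it has at most $\Lambda^2$ competitors. This follows from Markov's inequality.

Selections at different times are conditionally independent, and $K^{3/4}/\Lambda^2\gg\sqrt K$. So the added cluster is rich with probability tending to one. By the Mecke formula, all but $o_{\mathbb P}(n\Lambda/K)$ of the class-1 clusters starting in $[1,n]$ are rich.

The number of clusters of each class starting in $[1,n]$ is Poisson with mean $n\Lambda/K\to\infty$. The expected number of earlier clusters reaching $[1,n]$ is at most $2\Lambda\sqrt n$. The expected number of fresh level-$i$ marks is $n/K$. Both are $o(n\Lambda/K)$. Thus rich class-1 clusters own a fraction $1/2+o_{\mathbb P}(1)$ of all these marks.

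These marks and the level-$i$ string of the test point are independent, uniform, and independent of which clusters are rich. With probability tending to one they are distinct, and their order is then uniformly random. So, with probability $1/4+o(1)$, both neighbours of the test string belong to rich class-1 clusters.

On this event, the $\lceil\sqrt K\rceil$ nearest sample points on each side of $\boldsymbol X$ have label 1. Since $k_n=K^{o(1)}$, Lemma 12 gives $\mathbb P(\bar g(\boldsymbol X)=1)\ge1/4-o(1)$.

This bound does not depend on the higher levels. Choose the horizons inductively so that the error term at level $i$ is at most $1/i$. Then $\limsup\mathbb EL_n\ge L^*+1/12$. □

## 4 Discussion

We compare the results with [Wang et al., 2016], [Chen et al., 2022], [Bladt and Lemvig, 2026] and [Davis and Nielsen, 2020], denoted by *Wang16*, *Chen22*, *Bladt26* and *Davis20*. The last two concern pointwise or uniform regression error, so for them only the hypotheses are compared.

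As regards sampling, *Wang16*, *Chen22* and *Bladt26* assume independence, and *Davis20* assumes a geometrically ergodic autoregression. Theorem 1 needs neither a model nor a rate. By [Nobel, 1999], it cannot be extended to all ergodic processes.

As regards the distribution and the splits, all four works assume a density. *Wang16* and *Chen22* constrain the law of the splitting points, and *Davis20* requires balanced splits. Theorem 1 allows atoms, singular laws and arbitrary greedy splits. Our sufficiency proofs never use the separation of structure and estimation labels, so they also hold when the whole sample serves both purposes.

As regards the leaf size, *Chen22* needs $k_n/\log n\to\infty$, and *Davis20* needs $k_n/(\log n)^4\to\infty$. Theorem 1(a) removes the logarithmic factors, and so improves on *Chen22* even for independent data. Theorem 2 covers the range between fast and arbitrary mixing. For example, for rates of order $(\log t)^{-\theta}$ with $0<\theta<1$, the critical order of $\log k_n$ is $(\log n)^{1-\theta}$.

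Finally, *Wang16* does not specify what happens when a proposed split violates the leaf size. We let the node take an admissible split instead. If the node stops, the only sufficiency step affected is Lemma 2. Suppose that, for each fixed $h$, the probability of a leaf at depth less than $h$ tends to zero. This is what Lemma 5 of *Wang16* derives from its hypotheses. The proof of our Lemma 2, run to depth $h$, then gives $\mathbb EV^2\le2D^3/(qh)+o(1)$. Under that reading, all our sufficient conditions therefore still give $\mathbb EL_n\to L^*$.

## 5 Conclusion

We extended the consistency theorem for BRF to dependent data with an arbitrary marginal law, strengthened it to almost sure convergence, and found the exact leaf size conditions for the β-mixing and α-mixing classes. The proofs rest on uniform laws over all trees of a given size, so they apply to any impurity criterion. Two cases for a prescribed α-mixing rate remain open: the boundary where $\log k_n$ is of the same order as $\Gamma_n$, and whether marginals without a density need the extra condition in Theorem 2(a).
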